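# Layer Exchange Rectifies Gradient Noise: The Exploration Power of Decentralized Layer-wise Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Federated Learning (DFL) usually combines neighboring models by averaging. DecFus (Yang et al., 2026) lets clients copy some layers from their most dissimilar neighbors, on the premise that this explores the loss landscape better than averaging can. We prove this premise under Gaussian gradient noise and identify its mechanism. Selecting the most dissimilar copy turns zero-mean noise into a deterministic force. Each exchanged layer forms two clusters, which repel with a strength that does not vanish with the step size. On networks of large degree $D$, with noise level $\sigma$ and $m$ exchanged layers, DecFus leaves every bounded region of slope below $\sigma\sqrt{2m\log D}$ in $O(1/\eta)$ rounds. This threshold is optimal, including its constant, among all fusion rules that adapt in those layers. The corresponding threshold is $\sigma\sqrt{2\log D}$ for whole-model rules and zero for rules whose weights are independent of the noise. Finally, we give a $d$-dimensional landscape on which three clients reach the global minimum in polynomial time by exchanging and then averaging. Every noise-independent rule needs $e^{\Omega(d)}$ gradient evaluations on it, whatever its topology, number of clients or annealing schedule.

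## 1. Introduction

DFL trains a shared model through local gradient steps and communication between neighbors. Its theory treats communication as a means of reaching consensus: if the clients stay close, the network behaves like centralized SGD (Lian et al., 2017; Koloskova et al., 2020). The network then inherits a weakness of SGD, whose time to cross a loss barrier is exponential in the inverse step size (Azizian et al., 2025).

Layer exchange was proposed to overcome the limits of averaging. FedMR shuffles layers at random (Hu et al., 2024). DecFus chooses both the layers and their donors by dissimilarity, and later shifts toward averaging (Yang et al., 2026). Its accuracy gains are attributed to exploration. Its analysis, however, only addresses the consensus error. This leaves open whether exchange reaches solutions that averaging cannot, or merely adds noise that a different learning rate would also supply.

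We show that exchange by dissimilarity produces directed uphill motion, and we determine its strength. Our contributions are as follows:

- **Limit Dynamics:** We derive the small-step dynamics of DecFus for cosine and Euclidean dissimilarity, on fixed graphs and on large graphs with non-IID clients (Theorem 5.4). In the basic case, the implicit objective is the loss of two models minus a multiple of their layer-wise distance.

- **Sharp Exploration Threshold:** We find the steepest slope that any fusion rule can climb and show that Euclidean DecFus attains it. Fusing $m$ layers separately gains exactly a factor $\sqrt m$ over fusing whole models (Theorem 5.7 and Corollary 5.8).

- **Exponential Separation:** Exchange followed by averaging solves in polynomial time a problem that takes exponential time for all noise-independent averaging and exchange schemes (Theorem 6.1).

## 2. Preliminaries and Related Work

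Let $N$ clients communicate over a connected undirected graph $\mathcal G$ of diameter $\Delta$. Write $\mathcal G_i$ for client $i$ together with its neighbors, and $D=\max_i|\mathcal G_i|$. Client $i$ has a loss $f_i$ and a model $\theta_i=[\theta_{i,1},\dots,\theta_{i,R}]\in\mathbb R^d$ with $R$ layers. The global loss is $f=\frac1N\sum_if_i$. Each round has two steps:

- *Local training:* With independent standard Gaussian vectors $\xi_i^t$,
$$\theta_i^{t+1/2}=\theta_i^t-\eta\nabla f_i(\theta_i^t)+\eta\sigma\xi_i^t.\tag{1}$$

- *Layer-wise fusion:* With nonnegative weights that sum to one over $j$,
$$\theta_{i,r}^{t+1}=\sum_{j\in\mathcal G_i}v_{ij,r}^t\,\theta_{j,r}^{t+1/2}.\tag{2}$$

A **fusion rule** may choose its weights from the whole history and its own randomness. It is **whole-model** if the weights do not depend on $r$. It is **oblivious** if, given the initial models, the array of weights is independent of the noise. Gossip averaging, FedAvg with local steps, random recombination and copying from a random neighbor are all oblivious.

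**DecFus** uses a dissimilarity $\rho(x,y)$, either $1-\cos(x,y)$ or $\|x-y\|$. Yang et al. evaluate both. Client $i$ ranks its layers by
$$\max_{j\in\mathcal G_i}\rho\big(\theta_{j,r}^{t+1/2},\theta_{i,r}^{t+1/2}\big)$$
and exchanges the top $m$, where $m$ is set by the cutoff. In each of these layers, independently, it copies the maximizer $j^*$ with probability $\gamma$, and otherwise copies a uniform member of $\mathcal G_i\setminus\{j^*\}$. It averages the other layers with $W=I-\mathrm{Lap}(\mathcal G)/D$, where $\mathrm{Lap}$ is the graph Laplacian. We study a phase in which $m$ is constant, and in Section 6 we follow it by a phase with $m=0$.

### 2.1. Related Work

Convergence theory for state-dependent gossip typically keeps the network mean unbiased, either exactly (Verma et al., 2023) or in conditional expectation (Aghajan & Touri, 2023). The effect studied here comes from the failure of this property.

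On nonconvex losses, decentralized SGD escapes strict saddles in polynomial time (Vlaski & Sayed, 2021), and its disagreement acts as a curvature penalty (Zhu et al., 2023; Wang & Johansson, 2026). These results do not give fast crossing of barriers. Dimlioglu & Choromanska (2025) add an explicit repulsion of constant norm between workers. We show that a similar force arises from copying alone. The resulting motion along soft directions resembles the dimer method of Henkelman & Jónsson (1999).

The closest mathematics concerns particle systems with selection. Selection is known to produce a front of positive speed, related to last-passage percolation (Brunet & Derrida, 2004; Comets et al., 2013). Berestycki & Zhao (2018) treat multidimensional particles ranked by one fixed score. We borrow two of their ideas: a lucky leader takes over the population, and a linear score leaves transverse noise unselected. In DecFus, each client ranks candidates relative to its own moving model, selection is confined to a graph, and the loss couples the layers.

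## 3. Motivation

Every update (2) stays in the convex hull of the existing layers, so it is not evident that fusion can explore at all. Two questions arise.

- What drives DecFus away from a local minimum, and could another rule do better?
- Can the same effect be obtained by adding noise to an averaging method?

For the first question, consider three clients on a path. Suppose that both end clients hold a layer $x^+$ and the middle client holds $x^-$. After local training, the middle client sees two noisy copies of $x^+$ and takes the farther one. This moves $x^+$ away from $x^-$ by about $\eta\sigma\,\mathbb E\max(Z,Z')=\eta\sigma/\sqrt\pi$, where $Z,Z'$ are independent standard Gaussians. The roles reverse in the next round. The displacement has the same order as a gradient step, so it can overcome a slope however small $\eta$ is.

For the second question, note that this force acts in one direction. Enough isotropic noise to cross the same barrier would also spread the model over the other $d-1$ directions and drive it out of any narrow valley.

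## 4. Methodology

This section defines the objects that describe the limit.

### 4.1. Two-Cluster Configurations

Fix a set $\mathcal Q$ of $m\ge1$ layers. A **configuration** $X$ consists of two vectors $x_r^+,x_r^-$ for each $r\in\mathcal Q$ and one vector $z$ containing the remaining layers. For $\varepsilon\in\{+,-\}^{\mathcal Q}$, let $X^\varepsilon$ be the model formed from the $x_r^{\varepsilon_r}$ and $z$. We write $X^+$ and $X^-$ when all signs agree.

Let $\Omega_K$ be the set of configurations whose vectors have norm at most $K$ and satisfy $\|x_r^+-x_r^-\|\ge1/K$. For cosine dissimilarity, we also require that every layer have norm at least $1/K$ and that the angle between $x_r^+$ and $x_r^-$ lie in $[1/K,\pi-1/K]$. The direction of increasing dissimilarity is
$$u_r^\pm=\frac{\nabla_1\rho(x_r^\pm,x_r^\mp)}{\|\nabla_1\rho(x_r^\pm,x_r^\mp)\|},\tag{3}$$
where $\nabla_1$ is the gradient in the first argument.

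### 4.2. The Selection Constant of a Graph

Let $H$ be a connected bipartite graph with at least three vertices, and let $Z_j^t$ be independent standard Gaussians. Define
$$\Gamma_k=\max_{\text{walks }j_0,\dots,j_{k-1}\text{ in }H}\ \sum_{t<k}Z_{j_t}^t,\qquad \lambda(H)=\lim_{k\to\infty}\frac{\mathbb E\Gamma_k}{k}.\tag{4}$$
The limit exists by subadditivity. Alternating between one vertex and the better of two of its neighbors shows that $\lambda(H)\ge1/(2\sqrt\pi)$.

## 5. Exploration Analysis

All limits are taken as $\eta\to0$. The quantities $R,m,L,K,\gamma,\kappa,c$ are fixed, while the losses and the dimension may vary with $\eta$. "With high probability" means with probability $1-o(1)$. The proofs of the theorems are in the Appendix.

**Assumption 5.1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i(0)\|\le L$, and $d\le\eta^{-1/100}$.

**Assumption 5.2** (Network). One of the following regimes holds. Each specifies initial signs $s_{i,r}^0$ for $r\in\mathcal Q$, a force $c>0$ and a set $\mathcal E$ of sign vectors.

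- **(I) Fixed graph.** The graph, $N\ge3$ and $\sigma>0$ are fixed, $f_i=f$, and $\gamma=1$. Each client has the same sign in all layers, and the edges joining opposite signs form a connected spanning graph $H$. Set
$$c=\sigma\lambda(H),\qquad\mathcal E=\{(+,\dots,+),(-,\dots,-)\}.$$

- **(II) Growing degree.** The graph is regular, $D\to\infty$, $\lambda_{\min}(W)\ge-1+\kappa$ with $\kappa>0$, and $\gamma\in(0,1)$. Each distinct client loss occurs at least $\kappa D$ times in every neighborhood. The signs are independent and uniform, and
$$\log N=D^{o(1)},\qquad(\Delta+\log N)^2\log N\ll\log(1/\eta)\ll D.$$
The noise is scaled so that $c=\sigma\sqrt{2\log D}$ is fixed, and $\mathcal E=\{+,-\}^{\mathcal Q}$.

**Assumption 5.3** (Two Seeds). For some $X(0)\in\Omega_K$, client $i$ starts from $X^{s_i^0}(0)$.

**Remark 1**: Regime (I) applies to every connected graph with $N\geq3$, by two-coloring a spanning tree. Regime (II) includes complete graphs and sparse non-bipartite expanders of degree $(\log N)^{\omega(1)}$. Proposition 5.6 removes Assumption 5.3 on complete graphs.

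**Theorem 5.4** (Limit Dynamics). *Under Assumptions 5.1–5.3, with high probability there are signs $s_i^t\in\mathcal E$ and a piecewise linear path $X(\tau)$ for which the following holds, up to time $S=\log^2(1/\eta)$ or until $X$ leaves $\Omega_K$.*

*(a) Every client exchanges exactly the layers in $\mathcal Q$, and $\|\theta_i^t-X^{s_i^t}(\eta t)\|\le\eta^{4/5}$. Every $\varepsilon\in\mathcal E$ is held by some client in every round. In regime (II), it is held by a fraction $2^{-m}+o(1)$ of the clients.*

*(b) With $o(1)$ terms that are uniform in time,*
$$\dot x_r^\pm=(c+o(1))\,u_r^\pm-g_r^\pm+e_r^\pm,\qquad \dot z=-\frac1{|\mathcal E|}\sum_{\varepsilon\in\mathcal E}\nabla_zf(X^\varepsilon)+o(1),\tag{5}$$
*where $\int\|e_r^\pm\|\,d\tau\le\eta^{1/30}$. The vector $g_r^\pm$ lies in the convex hull of*
$$\mathcal C_r^\pm=\{\nabla_rf_i(X^\varepsilon):1\le i\le N,\ \varepsilon\in\mathcal E,\ \varepsilon_r=\pm\},$$
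*and it satisfies*
$$\langle u_r^\pm,g_r^\pm\rangle=\min_{g\in\mathcal C_r^\pm}\langle u_r^\pm,g\rangle+o(1).\tag{6}$$

**Remark 2**: By (6), each cluster advances against the smallest resistance offered by any client loss and any recombination of layers. Heterogeneity and recombination therefore assist exploration. In regime (II), the force depends on neither $\gamma$ nor $d$ to leading order.

When each $\mathcal C_r^\pm$ is a singleton, Gronwall's inequality applied to (5) gives the following.

**Corollary 5.5** (Implicit Objective). *Let $\rho$ be Euclidean. Assume regime (I), or regime (II) with $m=1$ and identical losses. On bounded time intervals, and while it stays in $\Omega_K$, DecFus follows up to $o(1)$ the gradient flow of*
$$\Phi(X)=f(X^+)+f(X^-)-c\sum_{r\in\mathcal Q}\|x_r^+-x_r^-\|,\tag{7}$$
*with $z$ moving at half speed.*

**Remark 3**: For $f=\frac12\|\theta\|^2$, the two clusters settle at distance $2c$. Thus the consensus error of the exploration phase does not vanish with $\eta$. The exchange group also stays frozen, so the impermanent exchange assumed by Yang et al. does not occur while the cutoff is constant.

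**Proposition 5.6** (Two Clusters Form Spontaneously). *Consider regime (II) on the complete graph, with a common start for the layers outside $\mathcal Q$. In each layer of $\mathcal Q$, let the clients start from $N$ vectors whose pairwise dissimilarities differ from one another by at least $\eta^{1/2}$. Suppose that every choice of two of these vectors per layer gives a configuration in $\Omega_{K/2}$. With high probability, after $2N^4$ rounds each layer of $\mathcal Q$ descends from exactly two initial vectors. Theorem 5.4 then holds from that round on, with $X(0)$ within $\eta^{4/5}$ of those vectors.*

We next compare DecFus with arbitrary fusion rules.

**Theorem 5.7** (Escape and Confinement). *Let Assumptions 5.1 and 5.2 hold, and fix $G>0$.*

*(a) Run Euclidean DecFus under Assumption 5.3, with $m=1$ in regime (I). Let $\mathcal U$ lie in a ball of fixed radius about the origin, and suppose that $\|\nabla f\|\le G<c\sqrt m$ on $\mathcal U$. With high probability, some client is outside $\mathcal U$ within*
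$$\frac{\operatorname{diam}(\mathcal U)+o(1)}{2\eta\,(c\sqrt m-G)}\quad\text{rounds}.\tag{8}$$

*(b) Run any fusion rule, and let $x$ be a block of layers that it fuses with common weights. Fix $0<A_1<A_2$, and let all clients start with $\|x\|\le A_1$. Suppose that, for every $i$,*
$$\|\nabla_xf_i\|\le K\ \text{ if }\|x\|\le A_2,\qquad\langle\nabla_xf_i,x/\|x\|\rangle\ge G\ \text{ if }A_1\le\|x\|\le A_2.$$
*If $G>\sigma\sqrt{2\log D}$, then with high probability all clients keep $\|x\|\le A_2$ for $e^{\Omega(1/\eta)}$ rounds. If the weights of the block are oblivious, this holds for every $G>0$.*

Say that a class of rules has **critical slope** $G^*$ if both of the following hold with high probability.

- For $G<G^*$, one of its rules drives a client out of any bounded region with $\|\nabla f\|\le G$ in $O(1/\eta)$ rounds.
- For $G>G^*$, some loss with $\|\nabla f\|\le G$ everywhere confines all of its rules to a bounded region for $e^{\Omega(1/\eta)}$ rounds.

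**Corollary 5.8** (Sharp Threshold). *Under Assumptions 5.1–5.3 in regime (II), the critical slopes are as follows, and Euclidean DecFus attains the last one.*

| Class of fusion rules | Critical slope |
|---|---|
| Oblivious | $0$ |
| Whole-model, otherwise arbitrary | $\sigma\sqrt{2\log D}$ |
| Arbitrary in the $m$ layers of $\mathcal Q$, oblivious in the rest | $\sigma\sqrt{2m\log D}$ |

For $m=R$, the last row covers every fusion rule.

## 6. Performance Comparison

Corollary 5.8 compares rules at the same step size and noise level. We now let the oblivious methods tune both.

### 6.1. Landscape Setup

The model has two layers, $x=(p,y)\in\mathbb R\times\mathbb R^{d-2}$ and $z\in\mathbb R$. Define a profile by $\varphi(0)=0$ and
$$\varphi'(p)=\begin{cases}p/2,&-3\le p\le1,\\1-p/2,&1\le p\le3,\\-1/2,&3\le p\le9,\\(p-10)/2,&9\le p\le13.\end{cases}$$
Extend it so that $\varphi'$ is Lipschitz, $\varphi\ge-3$, and $\varphi(p)=p^2/2$ for $|p|\ge20$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Every client has the loss
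$$f(x,z)=\tfrac12\|x\|^2+\tfrac12z^2-U(x),\qquad U(x)=\chi(\|y\|)\big(\tfrac12p^2-\varphi(p)\big).\tag{9}$$
Its smoothness constant is independent of $d$. The origin is a local minimum of value $0$. A valley leads from it, over a barrier of height $1/2$, to a global minimum of value $-3$ at $p=10$.

### 6.2. Exponential Separation

**Theorem 6.1.** *Let the clients start with $z=0$ and $\|x\|\le1/2$.*

*(a) Take any $N$, any graph and any oblivious rule. Allow arbitrary step sizes $\eta_i^t\in[0,1]$ and noise levels $\sigma_i^t\ge0$, chosen with the weights independently of the noise. The probability that some client attains $f<0$ within $T$ rounds is at most $2NTe^{-\beta d}$, for an absolute constant $\beta>0$.*

*(b) Run Euclidean DecFus with $c=1$ and $\eta=d^{-200}$, using $m=1$ for $5\eta^{-1}\log d$ rounds and then $m=0$ for $20\eta^{-1}$ rounds. With probability tending to one as $d\to\infty$, every client ends with $f\le-2.99$. This holds in each of the following settings, where the initial vectors for $x$ are independent and uniform on the sphere of radius $1/2$:*

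- *regime (I) with two seeds, each held by at least a third of the clients, such as three clients on a path;*
- *regime (II) with two seeds;*
- *the complete graph with $\lceil\log^2d\rceil$ independently initialized clients and any fixed $\gamma\in(0,1)$.*

**Remark 4**: Part (a) covers local steps, annealing, cyclical learning rates and random layer recombination. It is a lower bound for oblivious fusion, not for all first-order algorithms. The exponent in part (b) has not been optimized.

**Remark 5**: The proof explains why exploration should precede exploitation. Exchange aligns the two clusters with the valley and pushes them apart until the slope reaches $c$, at $p=-2$ and $p=12$. Averaging then merges them. Equal clusters merge at the midpoint, which lies in any basin that fills more than half of this stretch. In this sense DecFus selects basins by width. By Theorem 5.7(b), however, a well with sufficiently steep walls still traps it.

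## 7. Conclusion

Copying the most dissimilar layer converts gradient noise into a constant repulsive force. On networks of large degree no fusion rule can climb steeper slopes, and the force yields an exponential advantage over oblivious averaging and exchange. Our analysis assumes isotropic Gaussian noise, one local step per round and a prescribed switching time. It leaves open whether two clusters form from a common initial model, or from generic initial models on sparse graphs.

# A. Appendix

We prove the results in the order stated. Constants $C$ and $\beta>0$ depend only on the fixed parameters and may change between lines. We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.5). If $Y$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2\ell^2/2}$ for all real $a$. In particular, its mean and median differ by at most $\ell$.

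## A.1. Proof of Theorem 5.4

### A.1.1. The Idea of the Proof

We divide time into windows that are short enough for the dissimilarity to be nearly linear. Within a window, each cluster acquires a recent common ancestor. Along its ancestral line, the noise in direction $u_r^\pm$ averages to $c$, while the transverse noise averages to zero.

Set
$$k=2\lfloor\eta^{-1/10}\rfloor,\qquad h=\lfloor\sqrt k\rfloor,\qquad B=\eta^{-1/100},\qquad\omega=\eta k^2B^2.$$
A **window** is a block of $k$ rounds starting at a multiple of $k$. In both regimes $\sigma=O(1)$, and $N$ and $1/\sigma$ are at most $\eta^{-o(1)}$. An event has **overwhelming** probability if it fails with probability $O(\eta^q)$ for every $q$. This property survives union bounds over clients and pairs of rounds up to $2S/\eta$.

### A.1.2. The Sign Process

We realize the exchange step as follows. For each layer and round, client $i$ is **greedy** with probability
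$$\gamma'=\frac{\gamma|\mathcal G_i|-1}{|\mathcal G_i|-1},$$
in which case it copies $j^*$. Otherwise it copies a uniform $J\in\mathcal G_i$. We call these choices the **coins**. We have $\gamma'=1$ in regime (I) and $\gamma'=\gamma+o(1)$ in regime (II).

Define signs from the coins alone: $s_{i,r}^{t+1}=-s_{i,r}^t$ if $i$ is greedy, and $s_{i,r}^{t+1}=s_{J,r}^t$ otherwise. Fix $r\in\mathcal Q$. A client is **positive** at round $t$ if $s_{i,r}^t=+$, and **open** if it is negative and greedy in layer $r$. All statements below also hold with the signs reversed.

**Lemma A.1.** *In regime (II), the following hold with overwhelming probability for all $i$, all $\varepsilon$, every client loss and all rounds up to $2S/\eta$.*

1. *Among the clients of $\mathcal G_i$ with that loss, and among all clients with that loss, a fraction $2^{-m}+o(1)$ have $s^t=\varepsilon$.*
2. *At least $\beta D$ clients of $\mathcal G_i$ have that loss, are greedy in every layer of $\mathcal Q$ at round $t$, and have $s^{t+1}=\varepsilon$.*
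3. *If $t'=t$ or $t'\ge t+2$, some client of $\mathcal G_i$ is open at both $t$ and $t'$.*

*Proof.* View the signs of one layer as a vector $s^t\in\{\pm1\}^N$. Given $s^t$, the coordinates of $s^{t+1}$ are independent with mean $Ms^t$, where $M=-\gamma'I+(1-\gamma')W$. The spectrum of $M$ lies in $[-1+\kappa(1-\gamma'),\,1-2\gamma']$, so $\|M\|\le1-\beta$. Iterating Hoeffding's lemma gives, for every $a\in\mathbb R^N$,
$$\mathbb E\big[e^{\langle a,\,s^t-M^ts^0\rangle}\mid s^0\big]\le e^{\frac12\sum_{j<t}\|M^ja\|^2}\le e^{C\|a\|^2}.\tag{10}$$
Since $s^0$ is uniform, $\langle a,s^t\rangle$ is sub-Gaussian with variance proxy $C\|a\|^2$.

The sign processes of different layers are independent. Condition on all but one of them. It follows that $\sum_{j\in V}\prod_{r\in\mathcal R}s_{j,r}^t$ is sub-Gaussian with proxy $C|V|$, for any fixed client set $V$ and nonempty $\mathcal R\subseteq\mathcal Q$. Now expand
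$$\mathbf 1\{s_j^t=\varepsilon\}=2^{-m}\prod_{r\in\mathcal Q}(1+\varepsilon_rs_{j,r}^t).$$
Part 1 follows because the relevant sets have $|V|\ge\kappa D\gg\log(1/\eta)$.

For part 2, apply part 1 to $-\varepsilon$. Each of those clients is greedy in all layers with probability $\gamma'^m$, independently, so a Chernoff bound applies.

For part 3, at least $\beta D$ clients of $\mathcal G_i$ are open at $t$ by part 2. Let $t'\ge t+2$, and condition on the coins before round $t'-1$. If part 1 holds at $t'-1$, each of these clients is open at $t'$ with probability at least $\gamma'(1-\gamma')/3$, independently. All fail with probability $e^{-\Omega(D)}$. ∎

### A.1.3. Analysis of One Window

Let $\mathcal A$ be the event that $\|\xi_i^t\|\le\sqrt d+\log(1/\eta)$ for all clients and rounds under consideration and, in regime (II), that Lemma A.1 holds. Its probability is overwhelming. On $\mathcal A$, a local step moves a bounded model by at most $\eta B$. We never condition on $\mathcal A$. Each lemma below bounds the probability that $\mathcal A$ holds and its conclusion fails.

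At a window boundary, let $x_r^\pm$ be layer $r$ of the lowest-indexed client with that sign, and let $z$ be the network mean of the other layers. Call the state **tight** if each layer of each client is within $2h\eta B$ of its reference vector.

Consider a window that starts tight with $X\in\Omega_K$, and keep $X$ frozen at its starting value. By induction over the rounds, every layer stays within $2k\eta B$ of its reference vector. Indeed, every neighborhood contains both signs in each layer of $\mathcal Q$. Dissimilarities between opposite signs are bounded below, and all other dissimilarities are $o(1)$. Hence every client selects the group $\mathcal Q$, and greedy clients copy the opposite sign, as the sign process prescribes.

Write $u=u_r^+$. For a positive client $j$, define its **height**, drift and noise by
$$a_j^t=\frac{\langle u,\theta_{j,r}^t-x_r^+\rangle}{\eta},\qquad b_j^t=-\langle u,\nabla_rf_j(X^{s_j^t})\rangle,\qquad Z_j^t=\langle u,\xi_{j,r}^t\rangle.$$
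Let $b^*=-\min_{g\in\mathcal C_r^+}\langle u,g\rangle$. Then
$$a_j^{t+1/2}=a_j^t+b_j^t+\sigma Z_j^t+O(\omega),\tag{11}$$
$$a_i^{t+1}=\max\{a_j^{t+1/2}:j\in\mathcal G_i\text{ positive}\}+O(\omega)\quad\text{for open }i.\tag{12}$$
Equation (11) follows from smoothness. For (12), expand
$$\rho(x_r^++v,\,x_r^-+w)=\rho+\langle\nabla_1\rho,v\rangle+\langle\nabla_2\rho,w\rangle+O(k^2\eta^2B^2).$$
The term in $w$ is the same for all candidates of client $i$, and $\|\nabla_1\rho\|$ is bounded below on $\Omega_K$.

**Lemma A.2** (Coalescence). *With overwhelming probability, all positive layers at the end of the window descend from a single layer held at most $h$ rounds earlier.*

*Proof.* Let $n=\lceil C_1(\Delta+\log N)\rceil$ with $C_1$ large. Consider an attempt that occupies $2n$ rounds starting at $t_0$. Let $j$ be the highest positive client at $t_0$, and let $\mathcal D_t$ be the set of clients whose layer at round $t$ descends from that layer.

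Require that $Z_j^{t_0}\ge C_2n\sqrt{\log N}$ and that all other $|Z|$ in the attempt be at most $C_3\sqrt{\log N}$. For large $C_3$, this has conditional probability at least $e^{-Cn^2\log N}=\eta^{o(1)}$. The drifts are bounded and $\sigma\sqrt{\log N}$ is bounded below. Thus, for large $C_2$, every descendant is higher than every other positive layer by at least $1$ at each half-step of the attempt. By (12),
$$i\text{ open at }t\ \text{ and }\ \mathcal G_i\cap\mathcal D_t\ne\emptyset\quad\Longrightarrow\quad i\in\mathcal D_{t+1}.\tag{13}$$

In regime (I), every negative client is open. Since $H$ is connected, the descendants fill the positive side within $N\le n$ rounds.

In regime (II), we first show that descendants persist near any client they have visited. Within the attempt,
$$w\in\mathcal D_t\quad\Longrightarrow\quad\mathcal G_w\cap\mathcal D_{t+2l+1}\ne\emptyset\quad\text{for all }l\ge0.\tag{14}$$
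By Lemma A.1(3), some $v\in\mathcal G_w$ is open at both $t$ and $t+2l$. Then $v\in\mathcal D_{t+1}$, which settles $l=0$. For $l\ge1$, induction on $l$ gives $\mathcal G_v\cap\mathcal D_{t+2l}\ne\emptyset$, and (13) gives $v\in\mathcal D_{t+2l+1}$.

Next, suppose that $w\in\mathcal D_t$ and that $w'\ne w$ is adjacent to $w$. Test the rounds $t'=t+1,t+5,\dots$ until $w$ is open at $t'$ and $w'$ is open at $t'+1$. Then (13) and (14) give $w'\in\mathcal D_{t'+2}$, an odd number of rounds after $t$. As long as Lemma A.1(1) holds, each test succeeds with conditional probability at least $(\gamma'(1-\gamma')/3)^2$.

The spectral assumption excludes bipartite graphs, so some edge has both ends equally far from $j$. Every client is therefore joined to $j$ by walks of both parities and of length at most $2\Delta+1$. Apply the tests along these $2N$ walks. By a Chernoff bound and a union bound, with probability at least $3/4$ either all walks are completed within $n-2$ rounds or Lemma A.1(1) fails. Once they are completed, (14) shows that every neighborhood meets $\mathcal D_t$ for $t\ge t_0+n$. From then on, every open client becomes a descendant.

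A positive layer at round $t_0+2n$ can now fail to be a descendant only if its last $n$ copying steps were all non-greedy. The probability that any such line exists is at most $N(1-\gamma')^n\le1/4$.

The coins are independent of the noise, so each attempt succeeds with conditional probability at least $\eta^{o(1)}$. The last $h$ rounds contain at least $\eta^{-1/21}$ disjoint attempts, and one success suffices. ∎

Let $j(t)$ be the ancestral line, within the window, of the positive reference layer at its end.

**Lemma A.3** (Speed). *With overwhelming probability,*
$$\frac\sigma k\sum_tZ_{j(t)}^t=c+o(1),\qquad\frac1k\sum_tb_{j(t)}^t=b^*+o(1).$$

*Proof.* The initial heights are $O(hB)=o(k)$. By Lemma A.2, the final heights differ by $o(k)$. By (11), they all equal $a^*+o(k)$, where
$$a^*=\sum_tb_{j(t)}^t+\sigma\sum_tZ_{j(t)}^t.\tag{15}$$

*Regime (I).* All drifts equal $b^*$. Let $\Gamma_k^\pm$ be the maximum (4) restricted to walks starting on the side with sign $\pm$. Iterating (11) and (12) along a maximizing walk gives $a^*\ge kb^*+\sigma\Gamma_k^+-o(k)$. The ancestral line is itself such a walk, so its noise sum is $\Gamma_k^++o(k)$.

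The means of $\Gamma_k^+$ and $\Gamma_k^-$ differ by $O(1)$, as one sees by shifting walks by one step. Both variables are $\sqrt k$-Lipschitz, and their maximum is $\Gamma_k$. Concentration gives $\Gamma_k^+=k\lambda(H)+o(k)$.

*Regime (II).* There are at most $ND^k$ possible lines. A Gaussian union bound shows that, except with probability $Ne^{-2k}$, each of them has noise sum at most $k(\sqrt{2\log D}+2)$. Therefore
$$\sigma\sum_tZ_{j(t)}^t\le k(c+o(1)),\qquad\sum_tb_{j(t)}^t\le kb^*.\tag{16}$$

For the lower bound, condition on the coins and on the state at the start of the window. Let $V_i^t$ consist of the positive clients of $\mathcal G_i$ that have drift $b^*$ at round $t$ and were open at $t-1$. In the first round, drop the last requirement. Lemma A.1 gives $|V_i^t|\ge\beta D$. The variables
$$Y_t=\min_i\max_{j\in V_i^t}Z_j^t$$
are independent and $1$-Lipschitz. For fixed $\delta\in(0,1)$, the Gaussian tail estimate and $\log N=D^{o(1)}$ give
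$$\mathbb P\big(Y_t\le\sqrt{2(1-\delta)\log D}\big)\le N\exp(-D^{\delta/2})\to0.$$
So the median, and hence the mean, of $Y_t$ is at least $(1-o(1))\sqrt{2\log D}$. By concentration, $\sigma\sum_tY_t\ge k(c-o(1))$ with overwhelming probability.

Let $\mu_t$ be the smallest height at round $t$ among the clients that were open at $t-1$. In the first round, take the minimum over all positive clients. Equations (11) and (12) give
$$\mu_{t+1}\ge\mu_t+b^*+\sigma Y_t-O(\omega).$$
Summing yields $a^*\ge k(b^*+c-o(1))$. By (15), both inequalities in (16) are equalities up to $o(k)$. ∎

**Lemma A.4** (Transverse Noise). *Except with probability $\eta^{1/2}$, the components of $\xi_{j(t),r}^t$ orthogonal to $u$ sum to a vector of norm at most $B\sqrt k$.*

*Proof.* Define ideal heights using the same initial heights, coins and variables $Z$, but with no error terms in (11) and (12). Given the coins and the past, the ideal half-step heights are independent Gaussians of variance $\sigma^2$. The probability that two of them come within $Ck\omega$ of each other in some round is at most
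$$CN^2k^2\omega/\sigma\le\eta^{0.58-o(1)}.$$
If this does not happen, induction shows that the true and ideal systems choose the same parents, and that their heights differ by $O(l\omega)$ after $l$ rounds.

The ideal ancestral line depends only on the initial state, the coins and the variables $Z$. The orthogonal noise components are independent of all of these. Their sum along the ideal line is therefore centered Gaussian with covariance at most $kI$. Its norm is at most $\sqrt k(\sqrt d+\log(1/\eta))\le B\sqrt k$ with overwhelming probability. ∎

### A.1.4. Detailed Proof of Theorem 5.4

The initial state is tight. Lemma A.2 restores tightness of the exchanged layers at the end of each window. The matrix $W$ contracts deviations from the mean by a factor at most $1-N^{-3}$. The averaged layers thus stay within $N^4\eta B\le h\eta B$ of their mean. By induction, all windows start tight until $X$ leaves $\Omega_K$.

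Interpolate $X$ linearly between window boundaries, with $\tau=\eta t$. Part (a) follows from $k\eta B=o(\eta^{4/5})$ and Lemma A.1.

Sum (1) along the ancestral line. The velocity of $x_r^+$ on a window is
$$\frac1k\sum_t\Big(-\nabla_rf_{j(t)}\big(X^{s_{j(t)}^t}\big)+\sigma\xi_{j(t),r}^t\Big)+O\Big(\frac{hB}{k}+k\eta B\Big).$$
The gradient terms form $-g_r^+$, with $g_r^+$ in the convex hull of $\mathcal C_r^+$. Lemma A.3 gives (6) and the term $(c+o(1))u_r^+$. Replacing the frozen configuration by $X(\tau)$ costs $O(k\eta B)$.

On windows where Lemma A.4 holds, the remaining error is $O(B/\sqrt k)=O(\eta^{1/25})$. On the other windows it is $O(B)$, and their expected total duration is $O(S\eta^{1/2})$. By Markov's inequality, the integrated error is at most $\eta^{1/30}$ with high probability.

Averaging preserves $z$. Its velocity is therefore $-\frac1{kN}\sum_{t,i}\nabla_zf_i(X^{s_i^t})+o(1)$, since the mean noise over a window is $O(B/\sqrt k)$ with overwhelming probability. In regime (I), each client holds each sign for $k/2$ rounds. In regime (II), Lemma A.1(1) applies. Both cases give (5). ∎

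## A.2. Proof of Proposition 5.6

Fix $r\in\mathcal Q$ and label each copy of the layer by its initial ancestor. During $2N^4$ rounds, copies move from their ancestors by at most $2N^4\eta B=o(\eta^{4/5})$. While at least two labels survive in each layer of $\mathcal Q$, every client selects $\mathcal Q$. A greedy client then takes the surviving label most dissimilar to its own.

*At least two labels survive.* Consider the probability that all clients receive a given label in the next round. If at least half hold it now, all of those must be non-greedy. Otherwise, each client misses it with probability at least $(1-\gamma')/2$, independently. In both cases the probability is $e^{-\Omega(N)}$, which permits a union bound over labels and rounds.

*All but two labels die.* Suppose that at least three labels survive. Let $Y$ count the holders of the most dissimilar surviving pair, and let $Y'$ be the count one round later. Greedy holders remain in the pair, so
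$$\mathbb E[Y'\mid\text{past}]\ge\gamma'Y+(1-\gamma')Y=Y.$$
Each client joins the pair, and avoids it, with probability at least $(1-\gamma')/N$. Thus $Y'$ has conditional variance at least $(1-\gamma')/2$, and $Y^2$ grows in expectation by at least this amount. Since $Y\le N$, some label dies within $O(N^2)$ expected rounds. After $N^4$ rounds, exactly two remain with high probability.

Name them $+$ and $-$, and condition on the state at this round. After another $N^4$ rounds, the term $M^ts^0$ in (10) has norm at most $1$, so the proof of Lemma A.1 applies from then on. The state is tight because $2N^4\le h$. The rest of Appendix A.1 is unchanged. ∎

## A.3. Proof of Theorem 5.7 and Corollary 5.8

**Part (a).** Here $\mathcal E=\{+,-\}^{\mathcal Q}$. Let $\ell_r=\|x_r^+-x_r^-\|$, and let $e(\tau)$ be the sum of the norms of the errors in (5). Apply (6) with one client loss and two sign vectors that differ only in layer $r$. This gives
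$$\dot\ell_r\ge2c-L\ell_r-o(1)-e.\tag{17}$$
So each $\ell_r$ stays bounded below. For a large enough $K$, the path remains in $\Omega_K$ while all clients are in $\mathcal U$.

During that time, $X^+$ and $X^-$ are within $o(1)$ of $\mathcal U$. The minimum in (6) is at most $\langle u_r^\pm,\nabla_rf(X^\pm)\rangle$, because $f$ is the average of the $f_i$. By Cauchy–Schwarz,
$$\frac d{d\tau}\sum_r\ell_r\ge2mc-2\sqrt m\,G-o(1)-e.$$
On the other hand, $\sum_r\ell_r\le\sqrt m\,\|X^+-X^-\|\le\sqrt m\operatorname{diam}(\mathcal U)+o(1)$. Integration proves (8).

**Part (b).** Let $\alpha=G/\sigma^2$ and $\psi(x)=e^{\alpha\|x\|/\eta}$, which is convex. Write a local step as $x+\eta v$, with $v=-\nabla_xf_i+\sigma\xi$. If $A_1\le\|x\|\le A_2$, then
$$\|x+\eta v\|\le\|x\|-\eta G+\eta\sigma\Big\langle\frac x{\|x\|},\xi\Big\rangle+\frac{\eta^2}{A_1}\big(K^2+\sigma^2\|\xi\|^2\big).$$
Put $\delta=2G\eta/A_1$. Evaluating the Gaussian integral and using $\eta d\to0$ gives
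$$\frac{\mathbb E\psi(x+\eta v)}{\psi(x)}\le(1-\delta)^{-d/2}\exp\Big(-\alpha G+\frac{\alpha\eta K^2}{A_1}+\frac{\alpha^2\sigma^2}{2(1-\delta)}\Big)=e^{-(1-o(1))G^2/(2\sigma^2)}.\tag{18}$$
This is at most $1$, and it is at most $1/D$ when $G>\sigma\sqrt{2\log D}$. If $\|x\|<A_1$, concentration of $\|\xi\|$ gives $\mathbb E\psi(x+\eta v)\le\Lambda:=e^{\alpha(A_1+o(1))/\eta}$.

Let $T^*$ be the first round at which some client has $\|x\|>A_2$, and set
$$\Psi_t=\max_i\mathbb E\big[\psi(x_i^t)\mathbf 1\{T^*\ge t\}\big].$$
For any rule, convexity gives $\psi(x_i^{t+1})\le\sum_{j\in\mathcal G_i}\psi(x_j^{t+1/2})$. The factor $1/D$ in (18) then yields $\Psi_{t+1}\le\Psi_t+D\Lambda$.

For oblivious weights, condition on them and use $\psi(x_i^{t+1})\le\sum_jv_{ij}^t\psi(x_j^{t+1/2})$. The factor $1$ in (18) now suffices for the same recursion. In both cases, Markov's inequality gives
$$\mathbb P(T^*\le T)\le ND(T+1)^2e^{-\alpha(A_2-A_1-o(1))/\eta}.$$
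This proves (b), since $\alpha$ is bounded below and $N\le\eta^{-o(1)}$. ∎

**Corollary 5.8.** Part (a) gives escape in the third row, because DecFus coincides with high probability with the rule that always averages outside $\mathcal Q$. Treating the entire model as one layer gives escape in the second row.

For confinement, take $A_1$ larger than the initial norms, and let $\phi'(a)=\min(a/A_1,1)$ for $a\ge0$. Apply part (b), with $\delta>0$ arbitrarily small, to the following losses for the three rows:
$$\delta\,\phi(\|\theta\|),\qquad(c+\delta)\,\phi(\|\theta\|),\qquad\sum_r\big(c\,\mathbf 1\{r\in\mathcal Q\}+\delta\big)\phi(\|\theta_{\cdot,r}\|).$$
Here $\theta_{\cdot,r}$ is layer $r$ of $\theta$. For oblivious rules with layer-dependent weights, replace the first loss by $\delta\sum_r\phi(\|\theta_{\cdot,r}\|)$. As $\delta\to0$, the largest gradient norms tend to $0$, $c$ and $c\sqrt m$. ∎

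## A.4. Proof of Theorem 6.1

### A.4.1. Oblivious Rules

Condition on the initial models, weights, step sizes and noise levels. Split the first layer as $x_i^t=\zeta_i^t+w_i^t$, where $\zeta_i^0=0$ and
$$\zeta_i^{t+1}=\sum_jv_{ij}^t\big((1-\eta_j^t)\zeta_j^t+\eta_j^t\sigma_j^t\xi_j^t\big),\qquad w_i^{t+1}=\sum_jv_{ij}^t\big((1-\eta_j^t)w_j^t+\eta_j^t\nabla U(x_j^t)\big).\tag{19}$$
The second recursion takes convex combinations, so $\|w_i^t\|\le\max(1,\sup\|\nabla U\|)$. Hence there is an absolute constant $C_0\ge1$ such that $x_i^t\in\operatorname{supp}U$ implies $\|\zeta_i^t\|\le C_0$.

Each $\zeta_i^t$ is a centered isotropic Gaussian in $\mathbb R^{d-1}$, possibly zero. On the unit sphere of $\mathbb R^n$, the set where a given coordinate exceeds $\delta$ has measure at most $e^{-n\delta^2/2}$ (Ball, 1997, Lemma 2.2). Thus, except with probability $2NTe^{-\beta d}$, the $p$-coordinate of every $\zeta_i^t$ has absolute value at most $\|\zeta_i^t\|/(2C_0)$.

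On this event, we show by induction that the $p$-coordinate of every $w_i^t$ lies in $[-\frac12,\frac12]$. This holds initially. If it holds at round $t$ and $x_j^t\in\operatorname{supp}U$, then $x_j^t$ has $|p|\le1$, and so $|\partial_pU|=\chi|p|/2\le\frac12$. Outside the support, $\partial_pU=0$. Recursion (19) completes the induction.

Every iterate therefore has either $U=0$ or $|p|\le1$. In both cases $f\ge0$. ∎

### A.4.2. Exploration Phase

Write $x^+-x^-=(\delta_p,\delta_y)$. With high probability, every pair of initial vectors is at distance at least $1/2$, and their $p$-coordinates differ by at least $2/d$. The second statement holds because a coordinate on the sphere has density $O(\sqrt d)$. The distance between two independent points also has density $O(\sqrt d)$, which verifies the hypothesis of Proposition 5.6 in the third setting. So Theorem 5.4 applies in all three settings, and by symmetry we may assume $\delta_p(0)\ge1/d$.

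In the region $p\in[-3,13]$, $\|y\|\le2$, we have $\nabla_xf=(\varphi'(p),y)$. Near its boundary, the inward component of the negative gradient is at least $5/4$, which exceeds the force $1+o(1)$. Both clusters therefore stay in this region. Also $z=o(1)$, and (17) keeps the clusters apart. Hence $X$ stays in some fixed $\Omega_K$.

Subtracting the two equations in (5) gives
$$\dot\delta_y=(\nu-1)\delta_y+e_y,\qquad\dot\delta_p=(\nu-q)\delta_p+e_p.$$
Here $\nu=(2+o(1))/\|x^+-x^-\|\ge0$ is the same scalar in both equations. The coefficient $q$ is a difference quotient of $\varphi'$, so $|q|\le\frac12$. The integrated errors are at most $2\eta^{1/30}\le d^{-6}$.

Let $I(\tau)=\int_0^\tau\nu$. For $\tau\le5\log d$, variation of constants yields
$$\|\delta_y\|\le e^{I-\tau}(1+e^\tau d^{-6})\le2e^{I-\tau},\qquad\delta_p\ge e^{I-\tau/2}(d^{-1}-e^{\tau/2}d^{-6})\ge\frac{e^{I-\tau/2}}{2d}.$$
Thus $\|\delta_y\|/\delta_p\le4/d$ on $[4\log d,5\log d]$. On this interval, up to errors of integral $o(1)$,
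$$\dot p^\pm=\pm1-\varphi'(p^\pm)+o(1),\qquad\dot y^\pm=-y^\pm+o(1).$$
On $[-3,13]$, the function $1-\varphi'$ has the sign of $12-p$, and $-1-\varphi'$ has the sign of $-2-p$. The length of the interval tends to infinity. The phase therefore ends with
$$x^+=(12,0)+o(1),\qquad x^-=(-2,0)+o(1).$$

### A.4.3. Exploitation Phase

Each cluster contains at least a third of the clients. The network mean thus has $y,z=o(1)$ and $p\in[8/3-o(1),\,22/3+o(1)]$. After $N^4\log(1/\eta)$ rounds of averaging, all clients are within $o(1)$ of the mean, which has moved by $o(1)$. They stay that close by the contraction of $W$.

As in Appendix A.1.4, the mean then satisfies $\dot\theta=-\nabla f(\theta)+o(1)$. By Gronwall's inequality, it follows gradient flow up to $o(1)$ for the remaining time. From any $p\in[8/3,22/3]$, the flow $\dot p=-\varphi'(p)$ reaches $9$ by time $13$, and afterwards $10-p$ decays at rate $1/2$. At time $20$, every client has
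$$f\le-3+\tfrac14e^{-7}+o(1)\le-2.99.\qquad∎$$
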